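\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{model}{Model}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bounded confidence dynamics and local sparse control:\\ how many moderators enforce consensus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who only listen to nearby opinions tend to split into clusters. We show that this can be prevented by a number of agents that does not grow with the population, even if they have only local information and can do nothing but pause. We call these agents \textit{moderators}. Suppose that $N$ opinions start in a convex body in $\R^d$ of diameter at most $L$ confidence radii. If $K\geq C_dL^{2d-1}\log L$ moderators are placed uniformly at random and use a pausing rule tuned to $L$, then with high probability they enforce a consensus for every $N$ and all initial opinions of the others. The diameter falls to one confidence radius in time $O(L^{2d}N/K)$ and then decays exponentially. No control of $K$ agents improves the factor $N/K$ in the worst case. The number of moderators is also sharp among all rules in which a moderator moves when some rotated copy of a fixed region around it is empty. For the best such rule, the number of random moderators beyond which consensus is enforced in all these bodies is of order $L^{2d-1}\log L$.
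\end{abstract}

\tableofcontents

\section{Introduction}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, each agent moves toward an average of the opinions within a fixed distance of its own. Although all interactions are attractive, the interaction network often breaks apart, and the opinions then settle into separate clusters \cite{MT,JM}. This makes the model a basic description of polarization. It also raises the question of how small an intervention can restore a \textit{consensus}.

Two kinds of answers have been given. The first is \textit{sparse control}, in which a planner acts on a small part of the system. This approach was developed for flocking in \cite{CFPT} and for mean-field equations in \cite{CPRT}. In opinion dynamics, a single leader or strategic agent can bring everyone together \cite{WCB,DMJ,Kurz}. The leader has to be steered, however, using knowledge of opinions outside its own confidence range. The contrast between centralized and decentralized feedback is studied in \cite{BFK}.

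The second answer is \textit{decentralized control}, in which each agent reacts to its neighbors alone. Li, Motsch and Weber \cite{LMW} proposed the \textit{no one left behind} (NOLB) dynamics, where an agent may not move away from those in a critical region behind it. They study convergence to a consensus from connected initial data and obtain a rate in dimension one. Related rules are used to gather robots with limited visibility \cite{AOSY,GWB,BB,BCM}. In particular, the idea that only the locally extreme agents should move appears in \cite{GWB,BB}. In these works \textit{every} agent has to accept the rule. The same is true of the relaxed dynamics in \cite{LMW}, although the simulations there suggest that a few bridging agents do most of the work.

We ask whether a control can be sparse and decentralized at once, and if so how many agents it needs. We fix $K$ agents, the \textit{moderators}, and leave the other $N-K$ uncontrolled. A moderator has no preferred opinion, no extra influence and no memory. It sees only its neighbors and cannot tell which of them are moderators. Its one power is to pause, which it does unless it can orient a critical region around itself so that the region is empty.

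We find that this is enough in every dimension $d$, provided that the moderators are spread through a convex set containing the initial opinions. If this set has diameter $L$, then on the order of $L^{2d-1}\log L$ randomly placed moderators suffice. One sample works for all populations of all sizes, and no connectivity is assumed of the uncontrolled agents. The diameter decays at least linearly until all agents interact, which takes a time $O(L^{2d}N/K)$, and exponentially afterwards. In particular, a fixed fraction of moderators gives a rate that is independent of $N$. Since uncontrolled agents are free to break their links, we cannot argue that links are preserved. We show instead that the moderators near the middle of any segment in the convex hull of the opinions have never moved. A local rule can guarantee this global property if its critical region is slightly curved, with curvature of order $1/L$.

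We then prove two lower bounds. First, any control of $K$ agents, even a centralized one, needs a time of order at least $N/K$ for some populations. Second, the order $L^{2d-1}\log L$ cannot be lowered by changing the critical region. Either the region freezes every sufficiently dense set of moderators, or a single thin cylinder without moderators lets two large camps stay apart forever. The second alternative also shows that in dimension $d\geq2$ a flat critical region fails for every finite number of moderators. Both lower bounds use only ordinary bounded confidence agents as opponents.

\section{The uncontrolled dynamics}

Let $x_1,\dots,x_N\in\R^d$ be the opinions. We use the continuous time model of \cite{MT,LMW}:
\begin{equation}\label{eq:HK}
\dot x_i=\overline{x}_i-x_i,\qquad
\overline{x}_i=\frac{\sum_{j=1}^N\Phi_{ij}x_j}{\sum_{j=1}^N\Phi_{ij}},\qquad
\Phi_{ij}=\Phi(|x_j-x_i|).
\end{equation}
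The interaction function $\Phi$ is fixed throughout, and satisfies
\[
0<m\leq\Phi(r)\leq M\quad\text{for } 0\leq r\leq1,\qquad \Phi(r)=0\quad\text{for } r>1.
\]
Two agents are \textit{neighbors} if their distance is at most $1$. This relation defines the interaction network. We write $\Omega(t)$ for the convex hull of the opinions, $D(t)$ for its diameter, and
\[
\tau=\inf\{t\geq0 \;|\; D(t)\leq1\}
\]
for the first time at which all agents interact.

\begin{defn}
A trajectory converges to a \textbf{consensus} if all the opinions $x_i(t)$ have the same limit as $t\to\infty$.
\end{defn}

The initial opinions will lie in a \textit{convex body} $Q$, that is, a compact convex set with nonempty interior. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

We often differentiate a maximum of finitely many absolutely continuous functions. At almost every time, its derivative equals that of any function attaining the maximum. All differential inequalities below hold almost everywhere.

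\section{Moderators -- waiting for the others}

\subsection{Critical regions}

The critical region of \cite{LMW} is a half annulus placed opposite to the desired velocity of the agent. We allow other shapes, and we let the agent choose the orientation.

\begin{defn}
A \textbf{critical region} is a compact subset $\B$ of the closed unit ball that does not contain the origin and is the closure of its interior. Agent $i$ is \textbf{free} if $x_i+O\B$ contains no opinion for some orthogonal matrix $O$. It is \textbf{surrounded} if the interior of $x_i+O\B$ contains an opinion for every orthogonal matrix $O$.
\end{defn}

Both properties persist under small perturbations of the configuration, by compactness of $\B$ and of the orthogonal group respectively. A surrounded agent is not free.

Our positive results use the region
\begin{equation}\label{eq:BL}
\B_L=\Big\{y\in\R^d \;\Big|\; |y|\leq1 \text{ and } 2L\inner{u}{y}+|y|^2\geq\tfrac1{100}\Big\},
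\end{equation}
where $L\geq2$ and $u$ is any unit vector. This is the part of the unit ball outside the open ball with center $-Lu$ and radius $(L^2+1/100)^{1/2}$. Thus an agent is free when, up to a small tolerance, it lies on the boundary of a ball of radius $L$ that contains all its neighbors.

\subsection{Moderated dynamics in $\R^d$}

\begin{model}[Moderated dynamics]\label{model:mod}
Fix a critical region $\B$ and a set of $K$ agents called \textbf{moderators}. The remaining agents are called \textbf{ordinary}. The dynamics are
\begin{equation}\label{eq:mod}
\dot x_i=\mu_i(\overline{x}_i-x_i),\qquad
\mu_i=\begin{cases}
0&\text{if $i$ is a moderator and is not free,}\\
1&\text{otherwise.}
\end{cases}
\end{equation}
\end{model}

The right hand side is discontinuous, so we use Krasovskii solutions, as is done for uncontrolled models in \cite{CF}. A \textit{limiting interaction} at a configuration $x$ is a limit of the data $((\mu_i),(\Phi_{ij}))$ along a sequence of configurations tending to $x$. Given a limiting interaction, call $i$ and $j$ \textit{adjacent} if $\Phi_{ij}>0$. Then:
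\begin{itemize}
\item Adjacency is symmetric. It holds if $|x_i-x_j|<1$ and fails if $|x_i-x_j|>1$. Adjacent agents have $m\leq\Phi_{ij}\leq M$.
\item Each $\mu_i$ is $0$ or $1$. It is $1$ for ordinary agents and free moderators, and $0$ for surrounded moderators.
\end{itemize}
Let $W(x)$ be the set of matrices $b_{ij}=\mu_i\Phi_{ij}/\sum_k\Phi_{ik}$ given by the limiting interactions at $x$. A \textit{solution} is a locally absolutely continuous trajectory such that, for almost every $t\geq0$,
\begin{equation}\label{eq:sol}
\dot x_i=\sum_{j=1}^N b_{ij}(t)(x_j-x_i)\quad\text{with}\quad b(t)\in\Conv W(x(t)).
\end{equation}
This includes every such trajectory that satisfies \eqref{eq:mod} almost everywhere.

\begin{remark}\label{rem:euler}
Solutions exist for all initial data. The explicit Euler scheme for \eqref{eq:mod} with step $h\leq1$ has speeds at most $1$. Along a sequence $h\to0$, its trajectories therefore converge locally uniformly and its matrices $b$ converge weakly-$*$. The map $\Conv W$ is upper semicontinuous with compact convex values. Inclusions in such maps are preserved by these limits \cite[Section 1.4]{AC}, so the limit satisfies \eqref{eq:sol}. We call it an \textit{Euler solution}.
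\end{remark}

We denote the initial opinion of moderator $i$ by $\xi_i$, and call the family $(\xi_i)$ the \textit{placement}.

\begin{defn}
A placement in $Q$ \textbf{enforces consensus} in $Q$ if, for every number of ordinary agents and every choice of their initial opinions in $Q$, every solution of Model \ref{model:mod} converges to a consensus.
\end{defn}

Pausing does not affect the familiar contraction of the convex hull.

\begin{prop}\label{prop:hull}
Every solution satisfies $\Omega(t)\subseteq\Omega(s)$ for $t\geq s$.
\end{prop}
\begin{proof}
Fix $u\in\R^d$. If $i$ maximizes $\inner{u}{x_i}$, then $\inner{u}{\dot x_i}\leq0$ by \eqref{eq:sol}. Hence the support function of $\Omega(t)$ is nonincreasing in time.
\end{proof}

\section{Convergence to a consensus}

In this section $L\geq2$, the convex body $Q$ has diameter at most $L$, all initial opinions lie in $Q$, and $\B=\B_L$. We set
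\[
\eps=\frac1{200L}.
\]

\begin{defn}
Let $\nu>0$. A placement is \textbf{$\nu$-spread} if every segment of length $1/4$ in $Q$ has at least $\nu$ of the points $\xi_i$ within distance $\eps$ of it.
\end{defn}

\subsection{Preservation of the core}

Define the \textit{core} of a configuration with convex hull $\Omega$ by
\[
Z=\{z \;|\; z \text{ is the midpoint of a segment of length $1/2$ in }\Omega\}.
\]
By Proposition \ref{prop:hull}, the core $Z(t)$ decreases in time. It may contain boundary points of $\Omega$, such as the middle of a long edge. The next lemma shows that an agent near the core detects this from its neighbors, however far away the vertices of $\Omega$ are.

\begin{lem}\label{lem:local}
Suppose that every segment of length $1/4$ in $Z$ has an agent within distance $\eps$ of it. Then every agent within distance $\eps$ of $Z$ is surrounded.
\end{lem}
\begin{proof}
Put the origin at an agent that is not surrounded. There is then a unit vector $u$ such that, with $f(y)=2L\inner{u}{y}$,
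\begin{equation}\label{eq:empty}
f(x_j)+|x_j|^2\leq0.01\quad\text{whenever } |x_j|<1.
\end{equation}
Note that $f$ changes by at most $0.01$ over a distance $\eps$.

Let $y\in\Omega$ with $|y|=1$. The segment $\{sy \;|\; 1/2\leq s\leq3/4\}$ lies in $Z$, so there are an agent $j$ and $s\in[1/2,3/4]$ with $|x_j-sy|\leq\eps$. Since $|x_j|<1$, inequality \eqref{eq:empty} gives $sf(y)\leq0.02-(s-\eps)^2$. Therefore
\[
f(y)\leq\frac{0.02}{s}-s+2\eps\leq-0.45.
\]
An extreme point of $\Omega\cap\{|y|\leq1\}$ either lies on the unit sphere or is an extreme point of $\Omega$, and hence an opinion. In both cases it satisfies
\begin{equation}\label{eq:parabola}
f(y)+0.45\,|y|^2\leq0.01.
\end{equation}
The left hand side is convex, so \eqref{eq:parabola} holds on all of $\Omega\cap\{|y|\leq1\}$.

Suppose now that $z\in Z$ and $|z|\leq\eps$. Then $z\pm v\in\Omega$ for some $v$ with $|v|=1/4$. Averaging \eqref{eq:parabola} over these two points gives $f(z)\leq0.01-0.45/16<-0.01$. This contradicts $|z|\leq\eps$.
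\end{proof}

The moderators near the core therefore hold one another in place.

\begin{prop}\label{prop:core}
Suppose that the placement is $\nu$-spread. Along any solution, if $\dist(\xi_i,Z(t))\leq\eps$, then moderator $i$ stays at $\xi_i$ throughout $[0,t]$.
\end{prop}
\begin{proof}
Let $t_i=\sup\{t\geq0 \;|\; x_i=\xi_i\text{ on }[0,t]\}$. Since the core decreases, it suffices to show that
\begin{equation}\label{eq:depart}
\dist(\xi_i,Z(t_i))>\eps\quad\text{whenever } t_i<\infty,
\end{equation}
where the distance to the empty set is infinite. If this fails, choose a counterexample $i$ with $t_i$ minimal. Each moderator $j$ with $t_j<t_i$ satisfies
\[
\dist(\xi_j,Z(t_i))\geq\dist(\xi_j,Z(t_j))>\eps.
\]
Thus all moderators that start within $\eps$ of $Z(t_i)$ are still at their initial opinions at time $t_i$. As $Z(t_i)\subseteq Q$ and the placement is spread, Lemma \ref{lem:local} applies at that time. It shows that $i$ is surrounded. Then $i$ remains surrounded, and so at rest, for a short time after $t_i$. This contradicts the definition of $t_i$.
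\end{proof}

\begin{cor}\label{cor:bridge}
Suppose that the placement is $\nu$-spread. At any time, let $|x_j-x_i|\geq1$ and $e=(x_j-x_i)/|x_j-x_i|$. Then at least $\nu$ moderators lie within $\eps$ of the segment $[x_i+\frac12e,\,x_i+\frac34e]$. In particular, the interaction network is always connected.
\end{cor}
\begin{proof}
The segment lies in the core, so the first claim follows from Proposition \ref{prop:core}. Each of these moderators is a neighbor of $i$ and is closer than $i$ to $x_j$ by at least $1/2-\eps$. Repeating the argument gives a path from $i$ to $j$.
\end{proof}

\subsection{Diameter decay}

In dimension one, with all agents controlled, a linear stage followed by an exponential stage was found in \cite{LMW}. We obtain the same two stages in every dimension. The estimate for the second stage is standard \cite{MT,LMW}.

\begin{theorem}\label{thm:decay}
With the critical region $\B_L$, every $\nu$-spread placement enforces consensus in $Q$. Every solution satisfies
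\[
\dot D\leq-\frac{m\nu}{2MN}\quad\text{while } D\geq1,\qquad
\dot D\leq-\frac mM D\quad\text{while } D<1.
\]
Consequently,
\[
\tau\leq\frac{2M}{m}\,\frac{LN}{\nu}\qquad\text{and}\qquad
D(t)\leq e^{-\frac mM(t-\tau)}\quad\text{for } t\geq\tau.
\]
\end{theorem}
\begin{proof}
Suppose $D>0$. Choose $i,j$ with $|x_j-x_i|=D$ and put $e=(x_j-x_i)/D$. All opinions lie in the ball of radius $D\leq L$ about $x_j$. They therefore lie in the ball of radius $L$ about $x_i+Le$, so $i$ is free. The same holds for $j$. It follows that $b_{ik}\geq m/(MN)$ whenever $|x_k-x_i|<1$, and likewise for $j$. Now
\begin{equation}\label{eq:Ddot}
-\dot D=\sum_k b_{ik}\inner{e}{x_k-x_i}+\sum_k b_{jk}\inner{e}{x_j-x_k},
\end{equation}
and every term is nonnegative.

If $D\geq1$, Corollary \ref{cor:bridge} provides at least $\nu$ terms in each sum that are at least $(1/2-\eps)m/(MN)$. This gives the first inequality. If $D<1$, all coefficients in \eqref{eq:Ddot} are at least $m/(MN)$, and for each $k$ the two inner products add up to $D$. This gives the second inequality. Integrating yields the remaining bounds. The nested compact sets $\Omega(t)$ thus shrink to a point, which is the limit of every opinion.
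\end{proof}

\begin{remark}
On the line, the proof also applies to moderators who use the original NOLB rule of \cite{LMW} with $4/5\leq r_*<1$. Under that rule an agent stops if someone lies behind it at a distance in $[1-r_*,1]$. The extreme agents keep their uncontrolled velocities. In the setting of Lemma \ref{lem:local}, an agent within $\eps$ of $Z$ has someone on each side at a distance in $(1/5,1)$: either the extreme agent on that side or an agent supplied by the hypothesis. It is therefore stopped in both directions.
\end{remark}

\subsection{Randomly placed moderators}

The moderators do not have to be positioned with care. Lemma \ref{lem:spread} in the appendix shows that a uniform sample is spread, and Theorem \ref{thm:decay} then gives the following result.

\begin{theorem}\label{thm:random}
Let $K\geq C_dL^{2d-1}\log L$ moderators be placed independently and uniformly in $Q$, and let $\B=\B_L$. With probability at least $1-\exp(-c_dKL^{1-2d})$, the placement enforces consensus in $Q$, and
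\[
\tau\leq C_d\,\frac Mm\,L^{2d}\,\frac NK
\]
holds simultaneously for all $N\geq K$, all initial opinions of the ordinary agents in $Q$, and all solutions.
\end{theorem}

For example, if in addition $K\geq\alpha N$, then $\tau\leq C_d(M/m)L^{2d}/\alpha$. Both stages of the convergence are then uniform in the size of the population.

\subsection{The factor $N/K$ is unavoidable}

Large clusters respond slowly to a few agents. This fact is used in \cite{Kurz} to limit the power of strategic agents in discrete time. Here it shows that global information would not improve the dependence of Theorem \ref{thm:random} on $N$ and $K$.

\begin{prop}\label{prop:time}
Let $1\leq K\leq N-2$. Divide $N-K$ ordinary agents as equally as possible between two initial opinions at distance $L$. Whatever paths the other $K$ agents follow,
\[
\tau\geq\frac{m^2}{200M^2}\,(L-1)\,\frac NK.
\]
\end{prop}
\begin{proof}
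Write $\rho=M/m$. Ordinary agents have speed at most $1$, so $\tau\geq(L-1)/2$. This proves the claim if $K\geq N/(100\rho^2)$.

Otherwise each of the two camps has at least $N/3$ members. Consider the initial period during which the camps are more than $1$ apart and each has diameter less than $1$. A member of a camp gives weight at least $1/(\rho N)$ to each member of its camp. It gives total weight at most $3\rho K/N$ to the controlled agents. As in \eqref{eq:Ddot}, the diameter $\Delta$ of the camp satisfies
\[
\dot\Delta\leq-\frac{\Delta}{3\rho}+\frac{6\rho K}{N},\qquad\Delta(0)=0.
\]
Hence $\Delta\leq18\rho^2K/N<1$, and the period can only end when the camps come within distance $1$. Until then each member has speed at most $\Delta+3\rho K/N\leq21\rho^2K/N$. The period thus lasts at least $(L-1)N/(42\rho^2K)$.
\end{proof}

\section{Too few moderators}

On the order of $L^d\log L$ random moderators already put every point of a ball of diameter $L$ within range of a moderator. One might hope that a better critical region would make this number sufficient. We now show that the additional factor $L^{d-1}$ in Theorem \ref{thm:random} is necessary. In this section $\B$ is an arbitrary critical region.

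\begin{defn}
A critical region is \textbf{$R$-permissive} if it is disjoint from some open ball of radius $R$ whose boundary contains the origin.
\end{defn}

\subsection{Deadlock}

\begin{prop}\label{prop:deadlock}
Suppose that $\B$ is not $(L/4)$-permissive, and let $Q$ be a ball of diameter $L$. With probability tending to $1$ as $K\to\infty$, a uniform sample of $K$ moderators does not enforce consensus in $Q$.
\end{prop}
\begin{proof}
Every open ball of radius $L/4$ with the origin on its boundary meets $\B$, and so meets the interior of $\B$. The centers of these balls form a compact set. Hence there is $r>0$ such that each of these intersections contains a ball of radius $r$.

Every $x\in Q$ lies on the boundary of a ball of radius $L/4$ contained in $Q$. Thus $(x+O\B)\cap Q$ contains a ball of radius $r$ for every orthogonal $O$. With probability tending to $1$, every ball of radius $r$ in $Q$ contains a moderator. In that case no moderator is free. If there are no ordinary agents, the initial configuration is then a stationary solution and is not a consensus.
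\end{proof}

\subsection{Two camps that never meet}

A permissive region has the opposite weakness. If a thin cylinder contains no moderator, we put a large camp at each end. Moderators within range of a camp travel almost straight toward it, so they never form a bridge along the axis. The main work is to show that, without such a bridge, their total effect on the camps remains small over infinite time.

\begin{prop}\label{prop:camps}
Let $\ell\geq40$, let $\B$ be $(5\ell/2)$-permissive, and let $Q$ have diameter at most $\ell$. Suppose that a closed cylinder of length $3/2$ and radius $2/\ell$ has its axis in $Q$ and contains none of the points $\xi_i$. Then the placement does not enforce consensus in $Q$.
\end{prop}
\begin{proof}
If $d=1$, the cylinder is an interval. Put an ordinary agent at each end. The groups on the two sides stay in their own convex hulls and never interact. The same choice works in any dimension if there are no moderators. From now on $d\geq2$ and $K\geq1$.

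Put the origin at the center of the cylinder. Its axis then joins $p_0=-ae$ to $q_0=ae$, where $a=3/4$ and $|e|=1$. Write $x=s(x)e+x^\perp$ with $x^\perp$ orthogonal to $e$. Place $n^2$ ordinary agents at $p_0$ and $n$ at $q_0$, and take any Euler solution (Remark \ref{rem:euler}). The members of each camp coincide at all times. We denote their opinions by $p(t)$ and $q(t)$, and also use $p$ and $q$ as the indices of one member of each camp. The quantity
\[
J(t)=\int_0^t\sum_j\big(b_{pj}|x_j-p|+b_{qj}|x_j-q|\big)\,dt'
\]
bounds the sum of the distances traveled by the camps.

Below, $c$ and $C$ denote positive constants depending only on $\ell,K,\B,m,M$. We take $\eta>0$ small in terms of the same data, and then take $n$ large. Let
\[
T=\sup\{t \;|\; J(t)<\eta\}.
\]
We will prove that $J(t)\leq C/n$ for all $t<T$. For large $n$ this forces $T=\infty$. Then $|p-q|\geq3/2-\eta$ at all times, and there is no consensus.

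\medskip
$\bullet$ \textbf{Step 1: moderators stay away from the axis.}
We claim that before time $T$ every moderator is within $6\eta$ of the set
\[
E=\{x \;|\; \ell|x^\perp|\geq a(a-|s(x)|)\}.
\]
This is the complement of a thin double cone with tips $p_0$ and $q_0$, and it contains the complement of the cylinder. It suffices to prove the claim for the approximating Euler schemes up to a fixed time $t<T$. Their versions of $J(t)$ converge to $J(t)$. For small step $h$, their camps therefore travel a total distance less than $\eta$.

Let $x$ be the opinion of a moderator, $\overline x$ its local average, and $r=|x-p|$. Since $n^2\gg n\gg K$,
\begin{equation}\label{eq:targets}
|\overline x-p|\leq\eta\ \text{ if } r\leq1,\qquad
|\overline x-q|\leq\eta\ \text{ if } r>1\text{ and }|x-q|\leq1.
\end{equation}
Let $\Sigma$ be the set of points within $1/10$ of $[p_0,q_0]$. Points outside $\Sigma$ belong to $E$. Each point of $\Sigma$ is within $0.8$ of a camp, so one of the cases in \eqref{eq:targets} applies there.

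Consider an iterate at which the moderator is in $\Sigma$, and the uninterrupted stay in $\Sigma$ that leads up to it. Let $z$ be the first point of this stay. Either $z$ is an initial opinion, or its distance from $[p_0,q_0]$ is at least $1/10-h$. In both cases $z$ is outside the cylinder.

Split each Euler step into the move of the moderator, if there is one, followed by the move of $p$. If $r\leq1$, a move of the moderator leaves it at distance at most $(1-h)r+h\eta$ from $p$. If $r>1$, then $x\in\Sigma$ gives $\inner{(x-p)/r}{e}\geq0.99$. Hence $\inner{(x-p)/r}{\overline x-p}\geq1.3$, and the new distance is at least $(1-h)r+1.3h$. A move of the moderator therefore never switches between the cases $r\leq1$ and $r>1$. Moreover, it raises
\[
Y=\min(|r-1|,1/10)
\]
to at least $\min(Y+h/5,\,1/10)$.

The moves of $p$ lower $Y$ by less than $\eta$ in total, and just after a switch we have $Y\leq h$. Thus $Y\leq\eta+h<1/10$ up to the last switch of the stay. By then the moderator has made at most $5(\eta+h)/h$ moves, each of length at most $h$. It is therefore within $6\eta$ of $z$.

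After the last switch, or from the start if there is none, all its local averages lie within $2\eta$ of the same point $o\in\{p_0,q_0\}$. Also $|z-o|\leq1+7\eta<3/2$. By convexity the moderator remains within $6\eta$ of the segment $[z,o]$.

It remains to check that $[z,o]\subseteq E$. By symmetry, let $o=q_0$. The inequality $\ell|x^\perp|\geq a(a-s(x))$ is positively homogeneous in $x-o$ and implies $x\in E$. It holds at $z$ if $s(z)\geq a$. Otherwise $|s(z)|<a$, and then $\ell|z^\perp|>2>2a^2$ because $z$ is outside the cylinder. This proves the claim.

\medskip
$\bullet$ \textbf{Step 2: a height function.}
Define
\[
F(x)=|x|^2+2\ell|x^\perp|-a^2,\qquad F_i=F(x_i).
\]
Given $x$, choose a unit vector $\omega\perp e$ with $\inner{\omega}{x}=|x^\perp|$, and set $\zeta=-\ell\omega$. For every $y$,
\begin{equation}\label{eq:support}
F(y)-F(x)\geq|y-\zeta|^2-|x-\zeta|^2=2\inner{x-\zeta}{y-x}+|y-x|^2.
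\end{equation}
If $|x|\leq\ell+1$, as is the case near $Q$, then $\ell\leq|x-\zeta|\leq2\ell+1$.

Since $2\ell+1<5\ell/2$ and $0\notin\B$, some closed ball of radius $2\ell+1$ with the origin on its boundary is disjoint from $\B$. Let $\delta>0$ be a lower bound for its distance to $\B$. Suppose that all neighbors $y$ of an agent at $x$ satisfy $F(y)<F(x)+\delta$. By \eqref{eq:support}, they are at distance less than $\delta$ from the ball with center $\zeta$ and radius $|x-\zeta|$. The agent is therefore free. Taking the contrapositive and passing to limits, we find that in every limiting interaction,
\begin{equation}\label{eq:paused}
\mu_j=0\quad\Longrightarrow\quad j\text{ is adjacent to some $k$ with } F_k\geq F_j+\delta.
\end{equation}

Let $\theta=\min(\delta/3,\,1/200)$. Call a moderator \textit{high} if $F_i>\theta$. Call it \textit{near} if its distance to one of the camps is less than $1/10$, and \textit{far} otherwise. We have $F(p_0)=F(q_0)=0$, and
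\[
F(x)-\dist(x,\{p_0,q_0\})^2=2\ell|x^\perp|-2a(a-|s(x)|)\geq0\quad\text{on } E.
\]
By Step 1, the following therefore hold before time $T$ if $\eta$ is small enough:
\begin{equation}\label{eq:levels}
\begin{gathered}
F_i\leq\theta/2\ \text{ for ordinary agents},\qquad F_i\geq-\theta\ \text{ for moderators},\\
\text{and every far moderator is high.}
\end{gathered}
\end{equation}

\medskip
$\bullet$ \textbf{Step 3: the total activity of high moderators is bounded.}
By \eqref{eq:support} and \eqref{eq:sol}, we have $\dot F_i\leq U_i-P_i$, where
\[
U_i=\sum_jb_{ij}(F_j-F_i)_+,\qquad
P_i=\sum_jb_{ij}\big[(F_i-F_j)_++|x_j-x_i|^2\big].
\]
We show that $A=\sum_{i\text{ high}}P_i$ has a bounded integral.

First let $b$ come from a single limiting interaction. If $i$ is high, $\mu_i=1$ and $j$ is adjacent to $i$, then
\begin{equation}\label{eq:recip}
P_i\geq c\big[(F_i-F_j)_++|x_j-x_i|^2\big].
\end{equation}
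Indeed, if $i$ is adjacent to no ordinary agent, then $b_{ij}\geq m/(KM)$. Otherwise $i$ gives the ordinary agents total weight at least $m/(m+KM)$. In that case $P_i\geq c$ by \eqref{eq:levels}, and the bracket in \eqref{eq:recip} is bounded.

Next let $j$ be a moderator with $\mu_j=0$. Apply \eqref{eq:paused} repeatedly until an agent $k$ with $\mu_k=1$ is reached. The height rises by at least $\delta\geq3\theta$ at each step, so $k$ is a high moderator by \eqref{eq:levels}. Applying \eqref{eq:recip} to the last step gives
\begin{equation}\label{eq:chain}
\mu_j=0\quad\Longrightarrow\quad P_k\geq c\ \text{ for some high $k$ with } F_k>F_j.
\end{equation}

Now let $i$ be high. Any adjacent $j$ with $F_j>F_i$ is also a high moderator. If $\mu_j=1$, then $F_j-F_i\leq CP_j$ by \eqref{eq:recip}. If $\mu_j=0$, then $F_j-F_i\leq CP_k$ for the agent $k$ in \eqref{eq:chain}. Hence
\begin{equation}\label{eq:updown}
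U_i\leq C\sum_{k\text{ high},\ F_k>F_i}P_k.
\end{equation}
For a fixed configuration this inequality is linear in $b$, so it holds for all $b\in\Conv W(x)$.

We combine these bounds through a sorted sum with geometric weights, a device of Hendrickx and Tsitsiklis \cite{HT}. Rank the moderators by decreasing height, and let $\sigma(i)\in\{1,\dots,K\}$ be the rank of $i$. For $0<\lambda<1$, set
\[
V=\sum_{i\text{ moderator}}\lambda^{\sigma(i)}\max(F_i,\theta).
\]
This sum is maximal among all rankings, so $V$ is a maximum of finitely many absolutely continuous functions. By \eqref{eq:updown},
\[
\dot V\leq\sum_{i\text{ high}}\lambda^{\sigma(i)}(U_i-P_i)
\leq-\Big(1-\frac{C\lambda}{1-\lambda}\Big)\sum_{k\text{ high}}\lambda^{\sigma(k)}P_k.
\]
For a small $\lambda$ independent of $n$, this gives $\dot V\leq-\lambda^KA/2$. As $0\leq V\leq C$, we conclude that
\begin{equation}\label{eq:activity}
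\int_0^TA\,dt\leq C.
\end{equation}

\medskip
$\bullet$ \textbf{Step 4: the camps barely move.}
Let $r_j$ be the distance from moderator $j$ to the closer camp, and let $G=\sum_{j\text{ near}}r_j$. Call a limiting interaction \textit{quiet} if all $\mu_j$ equal $1$ and no far moderator is adjacent to an ordinary agent or to a near moderator.

An interaction that is not quiet has $A\geq c$. If some $\mu_j$ vanishes, this is \eqref{eq:chain}. Otherwise some far moderator $k$ violates the second condition, and $k$ is high by \eqref{eq:levels}. If $k$ is adjacent to an ordinary agent, that link has length at least $1/10$. If not, $k$ is at distance at least $1$ from both camps, and its link to a near moderator has length at least $9/10$. In both cases \eqref{eq:recip} gives $P_k\geq c$.

In a quiet interaction, each camp together with its near moderators is isolated from all other agents. Each member of such a group gives weight at most $M/(mn)$ to any one moderator. The contribution to $\dot J$ is then at most $CG/n$. A moderator $j$ near $q$ has velocity
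\[
(q-x_j)+\sum_{k\text{ near }q}b_{jk}(x_k-q),
\]
where the sum has norm at most $CG/n$. In an arbitrary interaction, all speeds are at most $1$, and the contribution to $\dot J$ is at most $C/n$ because the two camps are not adjacent. Combining the two cases and taking convex combinations gives
\begin{equation}\label{eq:near}
\dot J\leq\frac Cn(G+A),\qquad
|\dot x_j-(q-x_j)|\leq C\Big(\frac Gn+A\Big)\quad\text{for $j$ near $q$}.
\end{equation}
The same bound holds near $p$. Since $|\dot p|+|\dot q|\leq\dot J$, each near moderator satisfies $\dot r_j\leq-r_j+C(G/n+A)$. For large $n$ it follows that
\[
\frac{d}{dt}\sum_{j\text{ moderator}}\min(r_j,1/10)\leq-\frac G2+CA.
\]
With \eqref{eq:activity}, this gives $\int_0^TG\,dt\leq C$. The first inequality in \eqref{eq:near} now yields $J(t)\leq C/n$ for all $t<T$, as required.
\end{proof}

In particular, the curvature of the region \eqref{eq:BL} cannot be dropped. The next corollary applies, for instance, when a half annulus is used in Model \ref{model:mod}.

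\begin{cor}
Let $d\geq2$, and suppose that $\B$ lies in a closed half space whose boundary contains the origin. Then no finite placement enforces consensus in a convex body of diameter greater than $3/2$.
\end{cor}
\begin{proof}
The region is $R$-permissive for every $R$. Some segment of length $3/2$ in the body avoids the finitely many points $\xi_i$. Apply Proposition \ref{prop:camps} to this segment with $\ell$ sufficiently large.
\end{proof}

\subsection{The critical number of moderators}

\begin{defn}
The \textbf{critical number} $K_c(L)$ is the least integer $K_0$ for which some critical region has the following property. For every convex body $Q\subseteq\R^d$ of diameter at most $L$ and every $K\geq K_0$, a sample of $K$ independent uniform moderators enforces consensus in $Q$ outside an event of probability at most $1/2$.
\end{defn}

\begin{theorem}\label{thm:threshold}
For every $d\geq1$, and all $L$ sufficiently large in terms of $d$,
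\[
c_d\,L^{2d-1}\log L\;\leq\;K_c(L)\;\leq\;C_d\,L^{2d-1}\log L.
\]
The constants do not depend on the interaction function $\Phi$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:random}. For the lower bound, let $\B$ and $K_0$ have the property in the definition. By Proposition \ref{prop:deadlock}, $\B$ is $(L/4)$-permissive. Let $Q$ be a ball of diameter $\ell=L/10$, so that $5\ell/2=L/4$. Suppose that $K_0\leq c_dL^{2d-1}\log L$ with $c_d$ small. By Lemma \ref{lem:gap} in the appendix, a sample of $K_0$ moderators leaves a cylinder as in Proposition \ref{prop:camps} empty with probability at least $1-C_d\ell^{-1/2}>1/2$. On this event it does not enforce consensus, a contradiction.
\end{proof}

\begin{remark}
For an $(L/4)$-permissive region, choosing the placement by hand saves at most the logarithm. By Lemma \ref{lem:gap}, the ball of diameter $L/10$ contains $c_dL^{2d-1}$ disjoint cylinders. By Proposition \ref{prop:camps}, each of them must contain a moderator.
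\end{remark}

\section{Conclusion and future work}

On a bounded convex opinion space, enforcing consensus requires neither the cooperation of all agents nor a central planner. A fixed number of well spread moderators, who only pause in response to their neighbors, brings an arbitrarily large population to agreement. For a fixed space, the time this takes has the best possible dependence on $N$ and $K$. Within the class of critical region rules, the critical number of random moderators is of order $L^{2d-1}\log L$. The exponent has a geometric meaning: a space of diameter $L$ holds about $L^{2d-1}$ disjoint cylinders of unit length and radius $1/L$, and two camps can exploit any one of them.

Several questions remain. Our bounds on the time differ in their dependence on $L$, which is $L^{2d}$ in Theorem \ref{thm:random} and $L$ in Proposition \ref{prop:time}. The lower bound of Theorem \ref{thm:threshold} concerns the worst population, and typical populations may need fewer moderators. It also does not cover moderators who can change direction, as in the projection rule of \cite{LMW}. It would be interesting to know whether such moderators can succeed with a number close to $L^d$. Finally, convexity is essential to Lemma \ref{lem:local}, and nonconvex opinion spaces will require a different mechanism.

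\appendix
\section{Appendix}

\begin{lem}\label{lem:spread}
Let $L\geq2$, let $Q$ be a convex body of diameter at most $L$, and let $K\geq C_dL^{2d-1}\log L$. A sample of $K$ independent uniform points of $Q$ is $(c_dKL^{1-2d})$-spread with probability at least $1-\exp(-c_dKL^{1-2d})$.
\end{lem}
\begin{proof}
Choose an $(\eps/2)$-net in $Q$ with at most $(5L/\eps)^d=(1000L^2)^d$ points. Let $\mathcal S$ be the family of segments of length at least $1/5$ with endpoints in the net. The $(\eps/2)$-neighborhood of any segment of length $1/4$ in $Q$ contains a member of $\mathcal S$. It is therefore enough to count the sample points within $\eps/2$ of each $S\in\mathcal S$.

Put $s=\eps/(2L)=1/(400L^2)$. The set $(1-s)S+sQ$ lies in $Q$ and within $\eps/2$ of $S$. Let $Q'$ be the orthogonal projection of $Q$ along $S$, so that $\vol(Q)\leq L\vol_{d-1}(Q')$. Integrating along lines parallel to $S$ gives
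\[
\vol\big((1-s)S+sQ\big)\geq\frac{1-s}{5}\,s^{d-1}\vol_{d-1}(Q')\geq\beta\vol(Q),
\]
where $\beta=400^{1-d}L^{1-2d}/6$. By the Chernoff bound, this set contains fewer than $K\beta/2$ sample points with probability at most $e^{-K\beta/8}$. A union bound over $\mathcal S$ shows that the sample is $(K\beta/2)$-spread outside an event of probability at most $(1000L^2)^{2d}e^{-K\beta/8}$. This is at most $e^{-K\beta/16}$ when $C_d$ is large enough.
\end{proof}

\begin{lem}\label{lem:gap}
For $\ell$ sufficiently large in terms of $d$, a ball of diameter $\ell$ contains at least $c_d\ell^{2d-1}$ disjoint closed cylinders of length $3/2$ and radius $2/\ell$. If $K\leq c_d\ell^{2d-1}\log\ell$, a sample of $K$ independent uniform points of the ball leaves one of them empty with probability at least $1-C_d\ell^{-1/2}$.
\end{lem}
\begin{proof}
The ball contains a cube of side $\ell/\sqrt d$. Pack this cube with boxes having one side of length $2$ and $d-1$ sides of length $5/\ell$, and put a cylinder in the interior of each box. This proves the first claim.

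Each cylinder occupies the same fraction $\beta\leq C_d\ell^{1-2d}$ of the ball. Choose the constant in the bound on $K$ so that $2\beta K\leq\frac12\log\ell$. The number $X$ of empty cylinders then satisfies
\[
\mathbb E X\geq c_d\ell^{2d-1}(1-\beta)^K\geq c_d\ell^{2d-1}e^{-2\beta K}\geq c_d\ell^{1/2}.
\]
Two given cylinders are both empty with probability $(1-2\beta)^K\leq(1-\beta)^{2K}$. Hence $\operatorname{Var}X\leq\mathbb EX$, and Chebyshev's inequality gives $\mathbb P(X=0)\leq1/\mathbb EX$.
\end{proof}

\end{document}
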